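# A SHORT PROOF OF THE EXPANSION OF THE SMOOTHED BOOTSTRAP QUANTILE VARIANCE

Claude

*Autonomous unpublished manuscript*

> Hall, DiCiccio and Romano (1989) expanded the kernel-smoothed bootstrap estimator of the variance of a sample quantile. They assumed a smooth density that is positive at the quantile, a finite moment of some positive order, a smooth and possibly signed kernel of order $r\ge2$, and a bandwidth satisfying $h\to0$ and $nh^3/\log n\to\infty$. We give a short, self-contained proof of their theorem, with a misprinted constant corrected. The original argument relies on uniform consistency of the derivative of the density estimator and on a weighted limit theorem for the empirical process. Ours needs only the strong law, the Glivenko–Cantelli theorem and a pointwise use of Bernstein's inequality. It also shows that the last remainder in the expansion is negligible almost surely, and not only in probability.

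*AMS* 1980 *subject classifications.* Primary 62G05; secondary 62G30.

*Key words and phrases.* Bandwidth, Bernstein's inequality, beta distribution, bootstrap, kernel, quantile, smoothing, variance estimation.

**1. Introduction.** Bootstrap estimation of the variance of a sample quantile goes back to Maritz and Jarrett (1978) and Efron (1979). Ghosh, Parr, Singh and Babu (1984) proved strong consistency for the median under a fractional moment condition, and Hall and Martin (1988) found the relative error to be of order $n^{-1/4}$. Hall, DiCiccio and Romano (1989), hereafter HDR, showed that for sufficiently smooth densities a kernel of order $r$ reduces this error to $n^{-r/(2r+1)}$. That rate comes from an expansion, their Theorem 3.1. Later papers treat related problems [for example, Cheung and Lee (2005) and Ho and Lee (2005)], but we know of no second proof of the expansion.

The expansion is delicate for three reasons. It holds almost surely and is centered at a random point. The population may have very heavy tails. And the smoothed distribution function need not be monotone or take values in $[0,1]$. We prove it under HDR's conditions, slightly weakened and listed in Section 3, by means of three simplifications.

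First, no supremum of the derivative of the density estimator has to be controlled. HDR use strong uniform consistency of this derivative, a substantial result for which they refer to proofs in Romano (1988); see also Silverman (1978). But the variance functional cannot detect a failure of Lipschitz continuity of size $n^{-1}$. It is therefore enough that the *integral* of the large deviations of the derivative be small. This follows from a pointwise probability bound and Fubini's theorem, without grids, chaining or strong approximation.

Second, no weighted empirical process is needed. HDR bound the tails of the empirical distribution by a weighted Glivenko–Cantelli theorem and the quantile transformation, and then transfer the bound to the smoothed distribution. We use one fractional moment of the absolute value of the density estimator, which the strong law bounds directly.

Third, the moments of a uniform order statistic are reproduced *exactly* by every signed distribution of total mass 1. Working with this identity on the original scale, we need no local inverse, no truncated beta moments and no Stirling's formula. A single estimate covers the whole region away from the quantile.

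We retain HDR's plan of applying a deterministic lemma along each sample path, and their use of the maximum of $u^p(1-u)^{1-p}$ at $u=p$. Comparison of order statistics with beta variables is classical [David and Johnson (1954) and Bickel (1967)]. Truncation followed by Fubini's theorem is also a standard device, and only its use here is offered as new.

Notation is fixed in Section 2, the theorem is stated in Section 3, and the proof is in Section 4.

**2. The smoothed bootstrap.** Let $X_1,X_2,\ldots$ be independent with distribution function $F$ and density $f$. Fix $0<p<1$, and put $q=1-p$ and $\xi=F^{-1}(p)$. The sample quantile is the $k$th smallest of $X_1,\ldots,X_n$, where $1\le k\le n$ and $|k-np|\le1$. This covers both of HDR's conventions; we write $k$ for the rank to keep $r$ for the order of the kernel. The polynomial

$$b(u)=n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k},\qquad -\infty<u<\infty,$$

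restricted to $[0,1]$, is the density of a beta variable $U$.

Adapting HDR's term, we call $g$ a *pseudodensity* if it is continuous and absolutely integrable and $\int g=1$. Put $G(x)=\int_{-\infty}^xg$ and $w=b(G)g$. When $\int x^2|w|<\infty$, define

$$\alpha(G)=\int xw(x)\,dx,\qquad \beta(G)=\int\{x-\alpha(G)\}^2w(x)\,dx.$$

The variance of the sample quantile is $\sigma^2=\beta(F)$. Its smoothed bootstrap estimator is $\hat\sigma_h^2=\beta(\hat F_h)$, where

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat F_h(x)=\int_{-\infty}^x\hat f_h(y)\,dy.$$

We record two elementary facts. Since $G(-\infty)=0$ and $G(\infty)=1$, the fundamental theorem of calculus gives, whether or not $G$ is monotone,

$$\int\{G(x)-p\}^jw(x)\,dx=\int_0^1(u-p)^jb(u)\,du=E(U-p)^j,\qquad j=0,1,2. \tag{2.1}$$

Next, $U$ has mean $\nu=k/(n+1)=p+O(n^{-1})$ and variance $\nu(1-\nu)/(n+2)$. Because $\{u(1-u)b(u)\}'=-(n+1)(u-\nu)b(u)$, integration by parts gives

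$$(n+1)E(U-\nu)^4=3E\{U(1-U)(U-\nu)^2\}\le\operatorname{var}U.$$

Hence

$$E(U-p)=O(n^{-1}),\qquad E(U-p)^2=n^{-1}pq+O(n^{-2}),\qquad E|U-p|^j=O(n^{-j/2})\quad(1\le j\le4). \tag{2.2}$$

**3. Results.** Fix an integer $r\ge2$. Our conditions are these.

*Kernel.* $K$ is bounded, $\int|x^rK(x)|\,dx<\infty$, $\int K=1$, and $\int x^jK(x)\,dx=0$ for $1\le j<r$. The derivative $K'$ is continuous, bounded and absolutely integrable. Put $\kappa_1=\int x^rK(x)\,dx$.

*Population.* The functions $f,f',\ldots,f^{(r)}$ are bounded and continuous, $f(\xi)>0$, and $E|X_1|^\varepsilon<\infty$ for some $\varepsilon>0$. Without loss of generality $\varepsilon\le1$.

*Bandwidth.* The nonrandom sequence $h=h(n)>0$ satisfies $h\to0$ and $nh^3/\log n\to\infty$.

Define

$$Z=(nh)^{1/2}\{\hat f_h(\xi)-E\hat f_h(\xi)\},\qquad B=\frac{(-1)^r\kappa_1}{r!}\Big\{f^{(r)}(\xi)-\frac{f^{(r-1)}(\xi)f'(\xi)}{f(\xi)}\Big\}.$$

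**THEOREM 3.1.** *Assume the kernel, population and bandwidth conditions. Then, with probability* 1, *for all large $n$ the quantities $\sigma^2$ and $\hat\sigma_h^2$ are well defined and the equation $\hat F_h(x)=p$ has exactly one root $\hat\xi_h$. Moreover, with probability* 1,

$$\hat\sigma_h^2=n^{-1}pq\,\hat f_h(\hat\xi_h)^{-2}+O(n^{-3/2}) \tag{3.1}$$

*and*

$$\begin{aligned}n(\hat\sigma_h^2-\sigma^2)&=pq\{\hat f_h(\hat\xi_h)^{-2}-f(\xi)^{-2}\}+O(n^{-1/2})\\&=-2pq\,f(\xi)^{-3}\{(nh)^{-1/2}Z+Bh^r\}+o\{(nh)^{-1/2}+h^r\}.\end{aligned} \tag{3.2}$$

This contains Theorem 3.1 of HDR. They assume in addition that $K'$ has bounded variation and that $f^{(r)}$ is uniformly continuous, and they state the last remainder as $o_p$. The second line of their (3.2) is printed without the factor $pq$. That is a misprint: their (4.10), combined with the final display of their proof, produces the factor.

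Since $EZ^2\le\sup f\cdot\int K^2$, the theorem shows that $\hat\sigma_h^2/\sigma^2-1=O_p(n^{-r/(2r+1)})$ when $h$ is of exact order $n^{-1/(2r+1)}$.

**4. Technical details.** Fix $I=[\xi-\delta,\xi+\delta]$ and $c>0$ such that $f\ge2c$ on a neighborhood of $I$. Then $0<F(\xi-\delta)<p<F(\xi+\delta)<1$. Throughout, $n$ is taken sufficiently large, and in particular $h\le1$. The first lemma is deterministic.

**LEMMA 4.1.** *Let $f$ satisfy the population conditions. Let $g_n$ be pseudodensities, with $G_n(x)=\int_{-\infty}^xg_n$ and $e_n=g_n-f$. Suppose that, for a constant $C$ and a sequence $\eta_n\to0$,*

(i) $\sup_x|G_n(x)-F(x)|\to0$;

(ii) $\int(1+|x|)^\varepsilon|g_n(x)|\,dx\le C$ *for large $n$*;

(iii) $|e_n(x)-e_n(y)|\le\eta_n|x-y|+n^{-1}$ *for all $x,y\in I$ and large $n$.*

*Then for large $n$ the equation $G_n(x)=p$ has exactly one root $\zeta_n$, $\beta(G_n)$ is well defined, and*

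$$g_n(\zeta_n)=g_n(\xi)-\{f'(\xi)/f(\xi)+o(1)\}\{G_n(\xi)-p\}+O(n^{-1}), \tag{4.1}$$

$$\beta(G_n)=n^{-1}pq\,g_n(\zeta_n)^{-2}+O(n^{-3/2}). \tag{4.2}$$

PROOF. We drop the subscript $n$.

*The root.* The oscillation of $e$ on $I$ tends to 0 by (iii), and its integral over $I$ tends to 0 by (i). Thus $e\to0$ uniformly on $I$, and $g\ge c$ there. By (i), $G<p$ on $(-\infty,\xi-\delta]$, $G>p$ on $[\xi+\delta,\infty)$, and $0<G<1$ on $I$. So there is exactly one root $\zeta$, and it lies in $I$.

By the mean value theorem, $p-G(\xi)=g(\theta)(\zeta-\xi)$ for some $\theta$ between $\xi$ and $\zeta$. Hence $\zeta\to\xi$ and $g(\theta)\to f(\xi)$. By (iii),

$$g(\zeta)-g(\xi)=\{f'(\xi)+o(1)\}(\zeta-\xi)+O(n^{-1}).$$

Eliminating $\zeta-\xi$ gives (4.1).

*Outside $I$.* The continuous function $\psi(u)=|u/p|^p\,|(1-u)/q|^q$ is less than 1 on $[0,1]\setminus\{p\}$. We may therefore choose $\rho<1$ and a compact neighborhood $S$ of $[0,F(\xi-\delta)]\cup[F(\xi+\delta),1]$ with $\max_S\psi<\rho$. By (i), $G(x)\in S$ for all $x\notin I$.

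Put $m=2/\varepsilon$. Since $b(p)/n$ is a binomial probability, $b(p)\le n$, and so

$$|b(u)|\le|u(1-u)|^m\Big[\,n(pq)^{-m}\,|u/p|^{k-1-m}\,|(1-u)/q|^{n-k-m}\Big].$$

The $n$th root of the bracket tends to $\psi(u)$ uniformly on $S$. Thus the bracket is at most $\rho^n$ on $S$. Applying (ii) to $G(x)=\int_{-\infty}^xg$ and $1-G(x)=\int_x^\infty g$, we find $|G(x)\{1-G(x)\}|\le C^2(1+|x|)^{-\varepsilon}$. Consequently

$$\int_{x\notin I}(1+|x|)^2|w(x)|\,dx\le C^{2m}\rho^n\int|g|=O(\rho^n). \tag{4.3}$$

In particular, $\beta(G)$ is well defined.

*Inside $I$.* Put $a=g(\zeta)\ge c$ and $V(x)=G(x)-p$. For $x\in I$ we have $V(x)=g(\theta_x)(x-\zeta)$ with $\theta_x$ between $x$ and $\zeta$, so that $|\theta_x-\zeta|\le|V(x)|/c$. By (iii) and the boundedness of $f'$, it follows that $g(\theta_x)-a=O(|V(x)|+n^{-1})$. Therefore, for $j=1,2$ and uniformly on $I$,

$$(x-\zeta)^j-(V/a)^j=V^j\{g(\theta_x)^{-j}-a^{-j}\}=O(|V|^{j+1}+n^{-1}|V|^j).$$

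Integrate the left side against $w$ over the whole line. Since $G$ maps $I$ increasingly into $(0,1)$, we have $\int_I|V|^l|w|\le E|U-p|^l$ for $l=1,2,3$. So $I$ contributes $O(n^{-(j+1)/2})$, by (2.2). Outside $I$ the left side is $O\{(1+|x|)^2\}$, and it contributes $O(\rho^n)$ by (4.3). Hence, by (2.1),

$$M_j\equiv\int(x-\zeta)^jw(x)\,dx=a^{-j}E(U-p)^j+O(n^{-(j+1)/2}),\qquad j=1,2.$$

By (2.2), $M_1=O(n^{-1})$ and $M_2=n^{-1}pq\,a^{-2}+O(n^{-3/2})$. Since $\int w=1$, we have $\beta(G)=M_2-M_1^2$, and (4.2) follows. $\square$

The second lemma contains all the probability. Put

$$W_j(x)=\hat F_h^{(j)}(x)-E\hat F_h^{(j)}(x),\qquad j=0,1,2,$$

and note that

$$E\hat F_h^{(j)}(x)=\int K(y)F^{(j)}(x-hy)\,dy. \tag{4.4}$$

For $j=2$ this uses an integration by parts. The boundary terms vanish because $f$ is bounded and $K(\pm\infty)=0$, both $K$ and $K'$ being integrable.

We use Bernstein's inequality in the following form [Shorack and Wellner (1986), Appendix A]. If $Y_1,\ldots,Y_n$ are independent and centered, with $|Y_i|\le M$ and $EY_i^2\le s^2$, then for $t>0$,

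$$P\Big(\Big|n^{-1}\sum_iY_i\Big|>t\Big)\le2\exp\{-nt^2/(2s^2+2Mt/3)\}.$$

**LEMMA 4.2.** *Under the conditions of Theorem* 3.1, *with probability* 1 *the sequence $g_n=\hat f_h$ satisfies* (i)–(iii), *and*

$$W_0(\xi)=O\{(n^{-1}\log n)^{1/2}\},\qquad W_1(\xi)=O[\{(nh)^{-1}\log n\}^{1/2}]. \tag{4.5}$$

PROOF. Let $F_n$ be the empirical distribution function. Since $\hat F_h(x)=\int K(y)F_n(x-hy)\,dy$,

$$\sup|\hat F_h-F|\le\sup|F_n-F|\int|K|+h\sup f\int|yK(y)|\,dy,$$

and (i) follows from the Glivenko–Cantelli theorem. Since $1+|X_i+hy|\le(1+|X_i|)(1+|y|)$,

$$\int(1+|x|)^\varepsilon|\hat f_h(x)|\,dx\le\frac1n\sum_{i=1}^n(1+|X_i|)^\varepsilon\int(1+|y|)^\varepsilon|K(y)|\,dy,$$

and (ii) follows from the strong law.

Let $L(x)=\int_{-\infty}^xK$. Then $\hat F_h^{(j)}(x)$ is the average of the independent variables $h^{-j}L^{(j)}\{(x-X_i)/h\}$. Put $(v_0,v_1,v_2)=(1,h^{-1},h^{-3})$. The functions $f,L,K,K'$ are bounded and $K,K'$ are square integrable. So, for a constant $A$ not depending on $n$ or $x$, the absolute values and the second moments of these variables are at most $Av_j$.

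By the bandwidth condition, $t_j\equiv4(Av_jn^{-1}\log n)^{1/2}\to0$. Bernstein's inequality, with $M=2Av_j$ and $s^2=Av_j$, gives for every $x$

$$P\{|W_j(x)|>t_j\}\le2\exp\{-nt_j^2/(4Av_j)\}=2n^{-4},\qquad j=0,1,2. \tag{4.6}$$

The cases $j=0,1$ and the Borel–Cantelli lemma yield (4.5).

To prove (iii), put

$$T_n=\int_I|W_2(x)|\,\mathbf 1\{|W_2(x)|>t_2\}\,dx.$$

We have $|W_2|\le2Ah^{-3}\le2An$, so Fubini's theorem and (4.6) give $ET_n=O(n^{-3})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $T_n\le n^{-1}$ for large $n$. Also $\sup|E\hat f_h'-f'|=O(h)$, by (4.4) and the boundedness of $f''$. Hence, for all $x<y$ in $I$,

$$|e_n(y)-e_n(x)|\le\int_x^y|\hat f_h'-f'|\le\{t_2+O(h)\}(y-x)+T_n.$$

This is (iii). $\square$

PROOF OF THEOREM 3.1. Fix a sample path on which the conclusions of Lemma 4.2 hold. Lemma 4.1 with $g_n=\hat f_h$ shows that $\hat\xi_h$ and $\hat\sigma_h^2$ are well defined, and gives (3.1). The same lemma with $g_n=f$ gives $\sigma^2=n^{-1}pq\,f(\xi)^{-2}+O(n^{-3/2})$. Subtracting, we obtain the first line of (3.2).

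Put $\tau=(nh)^{-1/2}+h^r$. According as $h\le n^{-1/(2r+1)}$ or not, the first or the second summand shows that $\tau\ge n^{-r/(2r+1)}$. Since also $nh\ge n^{2/3}$, it follows from (4.5) that

$$n^{-1/2},\quad W_0(\xi)\quad\text{and}\quad W_1(\xi)^2\quad\text{are all }o(\tau). \tag{4.7}$$

Apply Taylor's theorem in (4.4), using the moment conditions on $K$ and dominated convergence. This gives

$$\hat F_h^{(j)}(\xi)-F^{(j)}(\xi)=W_j(\xi)+\frac{(-h)^r\kappa_1}{r!}f^{(r+j-1)}(\xi)+o(h^r),\qquad j=0,1.$$

Substituting both expansions into (4.1) and using (4.7), we get

$$D\equiv\hat f_h(\hat\xi_h)-f(\xi)=W_1(\xi)+Bh^r+o(\tau).$$

By (4.7) again, $D^2=o(\tau)$. Therefore

$$\hat f_h(\hat\xi_h)^{-2}-f(\xi)^{-2}=-2f(\xi)^{-3}D+O(D^2)=-2f(\xi)^{-3}\{W_1(\xi)+Bh^r\}+o(\tau).$$

Since $W_1(\xi)=(nh)^{-1/2}Z$ and $n^{-1/2}=o(\tau)$, the second line of (3.2) follows. $\square$

## REFERENCES

BICKEL, P. J. (1967). Some contributions to the theory of order statistics. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 575–591.

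CHEUNG, K. Y. and LEE, S. M. S. (2005). Variance estimation for sample quantiles using the $m$ out of $n$ bootstrap. *Ann. Inst. Statist. Math.* **57** 279–290.

DAVID, F. N. and JOHNSON, N. L. (1954). Statistical treatment of censored data. *Biometrika* **41** 228–240.

EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

GHOSH, M., PARR, W. C., SINGH, K. and BABU, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12** 1130–1135.

HALL, P., DICICCIO, T. J. and ROMANO, J. P. (1989). On smoothing and the bootstrap. *Ann. Statist.* **17** 692–704.

HALL, P. and MARTIN, M. A. (1988). Exact convergence rate of bootstrap quantile variance estimator. *Probab. Theory Related Fields* **80** 261–268.

HO, Y. H. S. and LEE, S. M. S. (2005). Iterated smoothed bootstrap confidence intervals for population quantiles. *Ann. Statist.* **33** 437–462.

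MARITZ, J. S. and JARRETT, R. G. (1978). A note on estimating the variance of the sample median. *J. Amer. Statist. Assoc.* **73** 194–196.

ROMANO, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

SILVERMAN, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* **6** 177–184.
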